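# A Short Proof of the Error Bound for Broyden's Hypergradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao et al. (2023) bound the error of hypergradients computed with Broyden's method in bi-level optimization. Their proof combines a chain of perturbation estimates with a convergence rate quoted from the theory of a different algorithm. We give an elementary one-page proof of their inequality that quotes no convergence result. It rests on one identity for the hypergradient error and one telescoping sum for the solver. With a line search, the constant in the bound is explicit and independent of both iteration counts. With unit steps, the bound holds at each inner iterate with a constant independent of the number of Broyden steps. A two-dimensional example shows that in this case the dependence on the inner iterate cannot be removed.

## 1 Introduction

Bi-level optimization minimizes an objective that depends on the solution of an inner problem. Hao et al. (2023) apply it to PDE constrained optimization, with the training of a physics-informed network as the inner problem. The outer gradient, or hypergradient, requires a linear solve, for which they use Broyden's method. Their main theorem bounds the resulting error by the sum of two terms. One is proportional to the inner error. The other is proportional to $(1-\frac1{m\kappa})^{m^2/2}$, where $m$ counts Broyden steps and $\kappa$ is a condition number.

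The difficulty lies in the second term, which the original proof takes from Rodomanov and Nesterov (2021). That work treats symmetric updates along greedily chosen basis vectors, started from an upper bound on the Hessian. Hao et al. use the nonsymmetric secant update started from $-I$, so the cited result does not apply. A complete proof has to analyse this solver.

The analysis turns out to be short. For $m\ge2$ the factor above is at least $2^{-m}$, so it suffices to halve the residual on average. This happens because every trial step that does poorly removes a definite amount from the error of the Hessian approximation, and that error never grows.

The contributions are the following.

- We prove the inequality of Hao et al., including the solver estimate, from the triangle inequality, Pythagoras' theorem and elementary scalar inequalities.
- The same argument gives the stronger rate $(Q/m)^{m/2}$, with $Q$ explicit.
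- The original statement does not say what its constant depends on. We show by examples that our dependence on the inner iterate (for unit steps) and our exponential dependence on the dimension are both necessary.

## 2 Related Work

**Error bounds for hypergradients.** Pedregosa (2016), Grazzi et al. (2020), Ji et al. (2021) and Ehrhardt and Roberts (2023) separate the inner error from the error of the linear solve. The proof of Hao et al. follows the bound of Grazzi et al. for approximate implicit differentiation, in which the solver's rate is a hypothesis. Our first step condenses this standard argument. Like Pedregosa and Ehrhardt and Roberts, we measure the solver by its residual. Ramzi et al. (2022) and Fang et al. (2025) study other quasi-Newton hypergradients.

**Convergence of Broyden's method.** The method is due to Broyden (1965). Tracking its matrix error in the Frobenius norm is a classical idea (Broyden, 1970; Broyden, Dennis and Moré, 1973), and our second step uses it. The closest precedents are Moré and Trangenstein (1976), who prove global superlinear convergence of a modified method on linear systems, and the line-search analyses of Griewank (1986, 1987). Rates of the form $(c/m)^{m/2}$, obtained from the arithmetic–geometric mean inequality, also belong to this literature.

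Lin, Ye and Zhang (2021) make such rates explicit when the initial Jacobian approximation has relative error at most $1/3$. That hypothesis fails for $-I$ and any positive definite Hessian. Gay (1979) proves finite termination for unit steps, and O'Leary (1995) explains it through nested subspaces. Their result could repair the original proof for unit steps at a fixed inner iterate, but it does not cover general line searches. Our proof of the main theorem invokes none of these results.

## 3 Methodology

### 3.1 Preliminaries

Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Let $\mathcal J,\mathcal E:\mathbb R^d\times\mathbb R^n\to\mathbb R$ be of class $C^1$ and $C^2$ respectively. The bi-level problem is

$$\min_\theta\ \mathcal J(w^*(\theta),\theta),\qquad w^*(\theta)=\arg\min_v\mathcal E(v,\theta).$$

Fix $\theta$, put $w=w^*(\theta)$, and let $w_t$ be the $t$-th inner iterate. With $\nabla_1,\nabla_2$ denoting derivatives in the two arguments, write

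$$a=\nabla_2\mathcal J,\qquad b=\nabla_1\mathcal J,\qquad H=\nabla_1^2\mathcal E,\qquad C=\nabla_1\nabla_2\mathcal E\in\mathbb R^{n\times d}$$

for the values at $(w,\theta)$. A subscript $t$ denotes the values at $(w_t,\theta)$. Differentiating $\nabla_1\mathcal E(w^*(\theta),\theta)=0$ gives the true hypergradient

$$\mathrm d_2J=a-Cz^*,\qquad z^*=H^{-1}b.$$

### 3.2 Broyden Iterations and Step Sizes

The computed hypergradient is $\mathrm d_2J_t=a_t-C_tz_m$, where $z_m$ is the $m$-th Broyden iterate for $H_tz=b_t$. Starting from $B_0=-I$ and a fixed $z_0$, the method sets

$$g_i=H_tz_i-b_t,\qquad s_i=-B_ig_i,\qquad z_{i+1}=z_i+\alpha_is_i,\tag{1}$$

$$B_{i+1}=B_i+\frac{(s_i-B_iH_ts_i)\,s_i^\top B_i}{s_i^\top B_iH_ts_i}.\tag{2}$$

Hao et al. write (2) in terms of the differences $(\Delta z,\Delta g)=\alpha_i(s_i,H_ts_i)$. The factor $\alpha_i$ cancels, so the update is the same. As in their theorem, no memory limit is imposed. If $g_i=0$, the method stops and $z_m=z_i$ for all $m\ge i$. If a denominator vanishes, the method breaks down, and our statements concern the iterates it has produced.

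Hao et al. allow unit steps or an unspecified line search. Some condition on the search is needed, since tiny steps make no progress. Let $r_i=g_i+H_ts_i$ be the residual that a unit step would give. We ask only that the step be no worse than $\alpha=0$ and $\alpha=1$, up to a factor $\Lambda\ge1$:

$$\|g_{i+1}\|\le\Lambda\min\{\|g_i\|,\|r_i\|\}.\tag{3}$$

By a *line search* we mean any rule that guarantees (3) with a fixed $\Lambda$. The usual rules qualify.

- Exact minimization of the residual norm along the line has $\Lambda=1$.
- Let $0<c\le1$. Backtracking that accepts $\alpha=1$ whenever $\|r_i\|\le c\|g_i\|$, and never increases the residual, has $\Lambda=1/c$.
- If $\mu I\preceq H_t\preceq LI$, exact minimization of $\frac12z^\top H_tz-b_t^\top z$ along the line has $\Lambda=\sqrt{L/\mu}$, because it minimizes $g^\top H_t^{-1}g$.

## 4 Theoretical Analysis and Discussion

**Error bound.** We work under the hypotheses of Hao et al.

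**Assumption 1.** The following hold on $\mathbb R^d\times\mathbb R^n$.

- $\nabla_1^2\mathcal E$ is invertible and $\|(\nabla_1^2\mathcal E)^{-1}\|\le1/\mu$.
- $\nabla_1^2\mathcal E$ is $\rho$-Lipschitz and $\nabla_1\nabla_2\mathcal E$ is $\tau$-Lipschitz.
- Each of $\nabla_1\mathcal J,\nabla_2\mathcal J,\nabla_1\mathcal E,\nabla_2\mathcal E$ is $L$-Lipschitz.

In addition, $\|w_t-w\|\le p_t\|w\|$, where $p_t<1$ and $p_t\to0$.

The first item is printed in their paper as $\|\nabla_1^2\mathcal E\|\ge\mu$. Their proof uses the form given here, and the printed form is insufficient (Appendix B.3).

Put $\kappa=L/\mu$, fix a positive $N\ge\|b\|+L\|w\|+L\|z_0\|$, and define

$$K(M)=L\Big(1+\kappa+\frac{\rho M}{\mu^2}\Big)+\frac{\tau M}{\mu},\qquad Q=\frac{4\Lambda^2d\,(1+L)^2}{\mu^2}.$$

**Theorem 1** (Proof in Appendix A). *Let Assumption 1 hold and let the steps satisfy (3). Then, with $M=Ne^Q$, every iterate $z_m$ with $m\ge1$ satisfies*

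$$\|\mathrm d_2J_t-\mathrm d_2J\|\le K(M)\,p_t\|w\|+M\kappa\Big(1-\frac1{m\kappa}\Big)^{m^2/2}.\tag{4}$$

*This covers both step rules.*

1. *With a line search, one constant $M$ serves all $t$ and all $m$.*
2. *With unit steps, every run satisfies (3) for some finite $\Lambda$. Thus at each $t$, one constant $M$ serves all $m$.*

*In both cases we also have*

$$\|\mathrm d_2J_t-\mathrm d_2J\|\le K(N)\,p_t\|w\|+N\kappa\,(Q/m)^{m/2}.\tag{5}$$

Inequality (4) is the inequality of Theorem 1 of Hao et al. Its last factor behaves like $e^{-m/(2\kappa)}$, which is a linear rate. Inequality (5) supplies the superlinear rate described in their discussion.

**Comparison with earlier proofs.** The original perturbation argument uses compactness, the exact solution of the perturbed system, and a Lipschitz estimate for the inverse Hessian. One identity replaces all three. For the solver, we truncate the trial contraction ratio at one, setting $q_i=\min\{1,\|r_i\|/\|g_i\|\}$. The classical telescoping sum then bounds $\sum q_i^2$ from any starting point and for any step sizes. No preliminary linear convergence lemma, modified update or induction on subspaces is needed, and both step rules follow from the same sum.

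## 5 Examples

The original proof sets $M$ equal to a bound on $\|\nabla_1\mathcal J\|$, although the statement claims only that some $M$ exists. The next result shows that this choice cannot work, and that part 2 of Theorem 1 cannot be made uniform in $t$.

**Proposition 1** (Proof in Appendix B). *Take $z_0=0$.*

1. *There is a problem with $d=2$ satisfying Assumption 1 on which the unit-step method never breaks down, yet the error at $m=3$ tends to infinity with $t$. Hence no $M$ independent of $t$ satisfies (4).*
2. *For each $d\ge2$ there is a problem satisfying Assumption 1, with $\kappa=7/2$ and $\|\nabla_1\mathcal J\|\equiv1$, on which (4) with exact residual line search forces $M\ge e^{d/7}/245$.*

On the second family Theorem 1 gives $M\le e^{64d}$, so the best constant there is $e^{\Theta(d)}$.

## 6 Conclusions

The error bound for Broyden's hypergradients follows from one residual identity and one telescoping sum. Its constant is uniform along the inner loop when a line search is used, and need not be uniform for unit steps. The constant can be exponential in the dimension, so the bound alone does not explain why a few Broyden steps suffice for large networks in practice.

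## A Proof of Theorem 1

**Step 1: reduction to the residual.** Since $H_t(z_m-z^*)=g_m+(b_t-b)-(H_t-H)z^*$, we have

$$\mathrm d_2J_t-\mathrm d_2J=(a_t-a)-(C_t-C)z^*-C_tH_t^{-1}\big[g_m+(b_t-b)-(H_t-H)z^*\big].$$

The Jacobian $[\,H_t\ \ C_t^\top]$ of $\nabla_1\mathcal E$ has norm at most $L$, so $\|H_tx\|^2+\|C_tx\|^2\le L^2\|x\|^2$. Taking $x=H_t^{-1}y$ gives $\kappa\ge1$ and $\|C_tH_t^{-1}\|\le\sqrt{\kappa^2-1}\le\kappa$. Also $\|z^*\|\le N/\mu$. The Lipschitz bounds now give

$$\|\mathrm d_2J_t-\mathrm d_2J\|\le\underbrace{\Big(L+\frac{\tau N}\mu+\kappa L+\frac{\kappa\rho N}\mu\Big)}_{K(N)}p_t\|w\|+\sqrt{\kappa^2-1}\,\|g_m\|.\tag{6}$$

**Step 2: a telescoping sum.** For each step taken, define $q_i=\min\{1,\|r_i\|/\|g_i\|\}$ and

$$D_{i+1}=D_i\Big(I-\frac{s_is_i^\top}{\|s_i\|^2}\Big),\qquad D_0=B_0^{-1}-H_t.\tag{7}$$

By induction, $B_i^{-1}=H_t+D_i$ whenever $B_i$ is defined. Indeed, (2) gives $B_{i+1}H_ts_i=s_i$, and $B_{i+1}B_i^{-1}x=x$ for $x\perp s_i$. Together these say that $B_{i+1}(H_t+D_{i+1})=I$.

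It follows that $D_is_i=-g_i-H_ts_i=-r_i$. Moreover $\mu\|s_i\|\le\|H_ts_i\|\le\|r_i\|+\|g_i\|$. Pythagoras' theorem, applied to the rows in (7), yields

$$\|D_i\|_F^2-\|D_{i+1}\|_F^2=\frac{\|r_i\|^2}{\|s_i\|^2}\ge\Big(\frac{\mu\|r_i\|}{\|r_i\|+\|g_i\|}\Big)^2\ge\frac{\mu^2q_i^2}4.$$

Summing, and using $\|D_0\|_F^2=\|I+H_t\|_F^2\le d(1+L)^2$, we obtain for arbitrary step sizes

$$\sum_iq_i^2\le\frac{4d(1+L)^2}{\mu^2}.\tag{8}$$

**Step 3: the rate.** We have $\|g_0\|\le L\|z_0\|+\|b\|+Lp_t\|w\|\le N$. By (6) we may assume $g_m\ne0$. Condition (3) reads $\|g_{i+1}\|\le\Lambda q_i\|g_i\|$. Since $2x\le1+x^2\le e^{x^2}$, inequality (8) gives

$$\|g_m\|\le N\prod_{i<m}\Lambda q_i\le N2^{-m}e^{Q}=M2^{-m}.\tag{9}$$

Next,

$$\sqrt{\kappa^2-1}\;2^{-m}\le\kappa\Big(1-\frac1{m\kappa}\Big)^{m^2/2}.$$

For $m\ge2$ this follows from Bernoulli's inequality, $(1-\frac1{m\kappa})^{m/2}\ge1-\frac1{2\kappa}\ge\frac12$. For $m=1$ it says $(\kappa-1)(\kappa+1)\le4\kappa(\kappa-1)$, which holds because $\kappa\ge1$. Substituting in (6) and using $K(N)\le K(M)$ proves (4). Bounding the product in (9) by $(Q/m)^{m/2}$ instead, using the arithmetic–geometric mean inequality, proves (5).

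For a line search, $\Lambda$ is fixed, so $M$ depends on neither $t$ nor $m$. For unit steps, $g_{i+1}=r_i$. A step that increases the residual therefore has $q_i=1$, and by (8) there are only finitely many such steps. So (3) holds with the finite number $\Lambda=\sup_i\max\{1,\|g_{i+1}\|/\|g_i\|\}$. ∎

## B Details of the Examples

Nothing in this appendix is used in the proof of Theorem 1.

### B.1 Proof of Proposition 1, part 1

Write the inner variable as $(x,y)$ and take

$$\mathcal E=\tfrac12x^2+xy+\tfrac72y^2-\sin y-\theta_1x-\theta_2y,\qquad\mathcal J=-x,\qquad\theta=(1,0).$$

The minimizer is $w=(1,0)$. For $t\ge1$ let $w_t=(1,2^{-t})$. Assumption 1 holds with $\mu=\frac12$, $L=10$, $\rho=1$, $\tau=0$ and $p_t=2^{-t}$. With $\eta=\sin2^{-t}>0$,

$$H_t=\begin{pmatrix}1&1\\1&7+\eta\end{pmatrix},\qquad b_t=(-1,0),\qquad\mathrm d_2J_t=z_m.$$

The first two unit steps give

$$z_1=(1,0),\quad B_1=\begin{pmatrix}1&0\\1&-1\end{pmatrix},\quad s_1=(-2,-1),\quad z_2=(-1,-1),\quad g_2=(-1,-8-\eta).$$

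Put $v=B_1g_2=(-1,7+\eta)$. Then

$$s_1-B_1H_ts_1=-v,\qquad s_1^\top B_1H_ts_1=-\eta,\qquad s_1^\top v=-5-\eta.$$

By (2), $s_2=-B_2g_2=5v/\eta$. Thus $\|z_3\|\to\infty$ as $t\to\infty$, while the right side of (4) stays bounded for any fixed $M$.

No breakdown occurs. We have $H_ts_2=-cg_2$ with $c=5(6+\eta)/\eta$, so the next denominator is $c\|s_2\|^2\ne0$. The residual $g_3=(1-c)g_2$ is a multiple of $H_ts_2$, on which $B_3$ agrees with $H_t^{-1}$. Hence $g_4=0$. ∎

*Remark.* Such blow-up is the only obstruction to uniformity. Gay (1979) proves that, barring breakdown, the unit-step method solves a nonsingular $d\times d$ linear system within $2d$ steps. Suppose no run breaks down. By (6), a single $M$ then serves all $t$ and $m$ if and only if the computed hypergradients with $m<2d$ are bounded in $t$.

### B.2 Proof of Proposition 1, part 2

Let $T$ be the $d\times d$ tridiagonal matrix with diagonal entries $4$ and adjacent entries $1$, so that $2I\preceq T\preceq6I$. For $\lambda\ge1$ take

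$$\mathcal E(v,\theta)=\lambda\big(\tfrac12v^\top Tv-\theta^\top v\big),\qquad\mathcal J(v,\theta)=e_1^\top v,\qquad\theta=0,\qquad w_t=w=0.$$

Assumption 1 holds with $\mu=2\lambda$, $L=7\lambda$ and $\rho=\tau=p_t=0$. We may take $N=\Lambda=1$, and then $Q\le64d$.

The true hypergradient is $T^{-1}e_1$ and the computed one is $x_m=\lambda z_m$. The $x_k$ are the Broyden iterates for $Tx=e_1$ with initial matrix $-\lambda I$. From now on $B_k$ and $s_k$ refer to this rescaled run. Exact line search gives $\|g_k\|\le1$, so the $x_k$ are bounded uniformly in $\lambda$.

Let $V_k=\operatorname{span}(e_1,\dots,e_k)$, let $T_k$ be the leading $k\times k$ block of $T$, and let $P_k=s_ks_k^\top/\|s_k\|^2$. We claim that for each $k<d$ and all large $\lambda$, the vector $s_k$ is defined, nonzero and in $V_{k+1}$, and that $P_k\to e_{k+1}e_{k+1}^\top$ as $\lambda\to\infty$.

This holds for $s_0=-\lambda e_1$. Assume it for all indices below $k$ and, following (7), set

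$$G_k=T-(T+\lambda^{-1}I)(I-P_0)\cdots(I-P_{k-1}).$$

This matrix equals $-\lambda^{-1}I$ on $V_k^\perp$. It maps $V_k$ into $V_{k+1}$ and tends to $T$ on $V_k$. It is therefore block triangular, and invertible for large $\lambda$. By the matrix determinant lemma, the denominator defining $B_k$ equals $\|s_{k-1}\|^2\det G_k/\det G_{k-1}\ne0$. So $B_k$ exists and equals $G_k^{-1}$.

Since $x_k\in V_k$, we have $g_k\in V_{k+1}$. As $G_k$ preserves $V_{k+1}$, we can write $s_k=y+\gamma e_{k+1}$ with $y\in V_k$. The equation $G_ks_k=-g_k$ becomes

$$G_ky+Tx_k-e_1=(\gamma/\lambda)\,e_{k+1}.$$

Its first $k$ rows show that $y$ is bounded and that $x_k+y\to T_k^{-1}e_1$ in $V_k$. Row $k+1$ then gives $\gamma/\lambda\to e_k^\top T_k^{-1}e_1=\pm1/\det T_k\ne0$. Hence $|\gamma|\to\infty$, which proves the claim.

For $1\le k<d$, the step $x_{k+1}-x_k$ is bounded and parallel to $s_k$, so its first coordinate tends to zero. The first line search gives $x_1=\frac4{17}e_1$. Therefore $e_1^\top x_d\to\frac4{17}$, whereas $e_1^\top T^{-1}e_1\ge1/T_{11}=\frac14$. The gap is at least $\frac1{68}$. For large $\lambda$, inequality (4) at $m=d$ thus requires

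$$\frac1{70}\le\frac72M\Big(1-\frac2{7d}\Big)^{d^2/2}\le\frac72Me^{-d/7},$$

which gives $M\ge e^{d/7}/245$. ∎

### B.3 The first item of Assumption 1

Take $\mathcal E=\frac12(x^2+y^2/10)-\theta_1x-\theta_2y$ and $\mathcal J=\frac12(x^2+y^2)$, with $\theta=(0,\frac1{10})$. Then $w=(0,1)$. Let $w_t=(0,1+p_t)$ with $p_t>0$. The hypotheses as printed by Hao et al. hold with $\mu=1$, $L=2$ and $\rho=\tau=0$.

From $z_0=0$ the unit-step iteration stays on the $y$-axis. There it is the scalar secant method, so it is exact for $m\ge2$. The error is then $10p_t$, while the right side of (4) tends to $6p_t$ as $m\to\infty$, for every $M$. So $\mu$ must bound the smallest singular value of the Hessian from below, as it does in Assumption 1.
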